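\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\calL}{\mathcal L}
\newcommand{\calX}{\mathcal X}
\newcommand{\Dist}{\mathsf D}
\newcommand{\hY}{\widehat Y}
\newcommand{\hmu}{\widehat\mu}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\st}{steer}
\DeclareMathOperator{\sech}{sech}

\title{Correct Diffusion Sampling with Near-Optimal Efficient Drifts}
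\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Some distributions are easy to sample but hard to denoise: can a diffusion model generate them with an efficient drift that also performs well under score matching?
Montanari and Vu ruled this out for a class of Lipschitz drifts and left the general case open.
For every efficiently samplable distribution on the sphere and every efficient drift, we construct an efficient drift that samples correctly except with probability about $\varepsilon$ and whose score-matching loss is larger by at most $\log(1/\varepsilon)+o(1)$.
If one-way functions exist, this cost is optimal, including its leading constant.
For the sparse low-rank matrices studied by Montanari and Vu, the additional loss can be made exponentially small, which answers their question.
We also show that any sampling error visible to an efficient test yields an efficient offset that lowers the loss by a dimension-free amount.
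\end{abstract}

\section{Introduction}

A diffusion sampler follows a drift fitted by denoising score matching \citep{ho2020,song2021}.
The ideal drift is a posterior mean, and any drift close to it produces accurate samples \citep{chen2023,benton2024}.
This guarantee is unavailable when the posterior mean is hard to compute, which can happen even for targets that are trivial to sample.
A sparse rank-one matrix, for example, is generated by drawing a sparse vector, yet denoising it is conjectured to be intractable over a wide range of noise levels.
In such problems a drift can only be compared with other efficient drifts.

\citet{montanarivu2025} ask whether every distribution that can be sampled efficiently can also be sampled by diffusion.
Under an information--computation gap, they modify a given drift so that its loss barely changes and its samples are wrong.
They also prove that a near-optimal drift must fail if it is sufficiently Lipschitz and acts optimally on pure noise.
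Their one correct drift remembers the first noise increment and has a very poor loss.
Their discussion leaves open whether a non-Lipschitz efficient drift can both nearly optimize score matching and sample well.

We show that such drifts exist and determine the loss they require.
Theorem~\ref{thm:repair} gives the general upper bound, and Corollary~\ref{cor:free} removes the cost for the target of Montanari and Vu.
Theorem~\ref{thm:lower} gives the matching lower bound, and Theorem~\ref{thm:test} relates the loss to efficient tests.
All our drifts are deterministic functions of the current state and time, take values in the unit ball, and are run with the usual Euler sampler.
In detail:
\begin{itemize}[leftmargin=1.5em]
\item \textbf{The exact cost of correct sampling.}
For a samplable target on the sphere, every efficient drift can be repaired to have failure probability about $\varepsilon$ at an additive cost of $\log(1/\varepsilon)+o(1)$.
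This cost does not grow with the dimension.
Under one-way functions, no efficient drift does better on a pseudorandom target as the step size tends to zero.

\item \textbf{Free repair for sparse low-rank matrices.}
For this target, every efficient drift has an efficient counterpart with inverse-polynomial sampling error and loss larger by at most $e^{-d}$.
The result needs no hardness conjecture and also covers sign tensors and linear codes.

\item \textbf{A guarantee for computationally optimal drifts.}
If an efficient test detects a sampling error with advantage $\varepsilon$, an efficient offset lowers the loss by $\varepsilon^2/20$ for small step sizes.
A drift that cannot be improved efficiently therefore passes all efficient tests, however far it is from the posterior mean.
\end{itemize}

\section{Related work}

\paragraph{Computational barriers to diffusion sampling.}
We use the stochastic-localization form of diffusion sampling \citep{eldan2013,elalaoui2022,montanari2023}.
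\citet{koehler2024} and \citet{ghio2024} observed that hard denoising problems obstruct it, and \citet{montanarivu2025} made the obstruction rigorous.
The latter also show that accurately simulating the whole diffusion path would solve the denoising problem.
Our samplers approximate only the law of the endpoint, so that reduction does not apply to them.

\paragraph{Pseudorandomness and generative objectives.}
Cryptographic assumptions give hardness results for score estimation \citep{songmj2024} and posterior sampling \citep{gupta2024}.
\citet{chenli2022} use pseudorandom generators to separate optimality of a GAN objective from distributional accuracy, and our lower bound uses them in a similar way.
The quantity $\log(1/\varepsilon)$ is familiar from \citet{theis2016}, who note that giving a model weight $\varepsilon$ in a mixture costs at most this much log-likelihood.
The usual drift of a mixture depends on the ratio of its component densities, which need not be tractable.
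Our construction realizes a mixture with an efficient drift that has no memory.

\paragraph{Offsets and distinguishers.}
Both of our offsets are logarithmic gradients of density ratios, as in a Doob transform.
Adding such a term to a frozen score is the device of discriminator guidance \citep{kim2023} and of diffusion transfer \citep{ouyang2024,yang2026}.
For sequential models, the conversion of a distinguisher into a better predictor goes back to \citet{yao1982}, with log-loss versions by \citet{alvarez2022} and \citet{cao2025}.
Theorem~\ref{thm:test} is an analogue for Gaussian transitions, in which only the mean can be changed.

\section{Methodology}

Section~\ref{sec:setting} fixes the sampler, the loss, and the notion of efficiency.
Section~\ref{sec:construction} defines the repaired drift.

\subsection{Observation process and efficient drifts}
\label{sec:setting}

Let $d\geq2$, let $X$ have law $\mu$ on the unit sphere $\Sph$, and let $B$ be an independent Brownian motion.
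The observation process is $Y_t=tX+B_t$.
We fix an integer horizon $T$ and a step $\Delta\in(0,1]$ with $1/\Delta$ an integer.
Sums over $t$ run over the grid $\{0,\Delta,\ldots,T-\Delta\}$.
A \emph{drift} is a measurable map $m(y,t)$ into the unit ball of $\R^d$.
Its sampler and its score-matching loss are
\begin{align}
\hY_{t+\Delta}&=\hY_t+\Delta\,m(\hY_t,t)+B_{t+\Delta}-B_t,\qquad \hY_0=0,\label{eq:sampler}\\
\calL(m)&=\frac\Delta2\sum_t\E\|m(Y_t,t)-X\|^2.\label{eq:loss}
\end{align}
We write $\hmu_m$ for the law of $\hY_T/T$.
The loss is minimized by $m^\star(y,t)=\E[X\mid Y_t=y]$.
Because \eqref{eq:sampler} and \eqref{eq:loss} use the same grid, a drift cannot be altered at times the loss ignores.

We measure accuracy by
\[
\Dist_\delta(P,Q)=\inf\bigl\{\Pp(\|U-V\|>\delta):U\sim P,\ V\sim Q\bigr\}.
\]
Thus $\Dist_0=\TV$, and both the radii and the probabilities add in the triangle inequality.
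Since $\|\hY_T\|\leq T+\|B_T\|$, the Wasserstein distance satisfies
\begin{equation}
\delta\,\Dist_\delta(\hmu_m,\mu)\leq W_1(\hmu_m,\mu)\leq\delta+2\Dist_\delta(\hmu_m,\mu)+\sqrt{d/T}.
\label{eq:w1}
\end{equation}

The \emph{size} of a drift is the size of a Boolean circuit computing it (Appendix~\ref{app:prelim}).
A \emph{generator} $G$ is a circuit that maps uniform bits to a nonzero vector, which we normalize to lie on $\Sph$.
In asymptotic statements all objects are indexed by $d$, both $T$ and $1/\Delta$ are at most polynomial in $d$, and \emph{efficient} means of polynomial size.
We call $\mu$ \emph{samplable} if, for every fixed $D$, some efficient generator has a law $\gamma$ with $\Dist_{d^{-D}}(\gamma,\mu)\leq d^{-D}$.

\subsection{Repairing a frozen drift}
\label{sec:construction}

At large times $\|Y_t\|$ is close to $t$, so the loss hardly depends on the drift at states of smaller norm.
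We use a small radial offset to move part of the sampler's mass into this inner region, and then steer that mass to an output of a generator.

Fix a base drift $b$, a generator $G$ with law $\gamma$, a power of two $N\geq C_0d$, and a retention level $a\in[1/N,1]$.
Here $C_0$ is a large absolute constant.
With exponents chosen for convenience, set
\[
\begin{gathered}
t_1=N^{30},\quad t_2=N^{80},\quad t_3=N^{200},\quad t_4=t_3+N^{111},\quad t_5=t_4+N^{111},\\
\eta=N^{-31},\quad R=N^{110},\quad \ell=N^{64},\quad M=N^8.
\end{gathered}
\]
Write $u(y)=y/\|y\|$, with $u(0)$ a fixed unit vector.
For $t<t_1$ we set $m=b$.
For $t\geq t_1$, the \emph{outer region} is $\{\|y\|\geq\theta_tt\}$ and the \emph{inner region} is its complement.
Here $\theta_t$ is a constant $\theta\in[1/3,2/3]$ for $t<t_2$, and $\theta_t=1-\eta/2$ for $t\geq t_2$.

\paragraph{Outer region.}
Let $\Pi_{y,t}$ be the Euclidean projection onto the convex cap
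\[
K_{y,t}=\{z:\|z\|\leq1,\ \langle z,u(y)\rangle\geq1-2t^{-0.9}\}.
\]
Define
\[
\lambda_t(s)=-\eta s-\tfrac12\eta^2(t-t_1),\qquad
\Phi(\lambda)=\log\{a+(1-a)e^\lambda\}.
\]
Put $\pi_t(s)=\Phi'(\lambda_t(s))\in[0,1]$ for $t<t_2$, and $\pi_t=0$ for $t\geq t_2$.
In the outer region we set
\begin{equation}
m(y,t)=\bigl\{1-\eta\,\pi_t(\|y\|-t)\bigr\}\,\Pi_{y,t}b(y,t).
\label{eq:outer}
\end{equation}
The offset $-\eta\pi_t=\partial_s\Phi(\lambda_t)$ is the logarithmic gradient of a density ratio.
It turns a scalar Brownian motion into a mixture with velocity $0$ and weight $a$, and velocity $-\eta$ and weight $1-a$.

\paragraph{Inner region.}
Split vectors into blocks $y=(y',y'')$, where $y'$ has $d_1=\lfloor d/2\rfloor$ coordinates.
Either block $v$ encodes a seed
\[
\sigma(v)=\bigl(\lfloor v_j/\ell\rfloor\bmod M\bigr)_{j\leq d_1},
\]
which we identify with a bit string.
For an affine map $A$ over $\mathbb F_2$ from seeds to generator inputs, put $x_\sigma=G(A(\sigma))$.
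Let $z_\sigma$ be a vector within $\ell M$ of $Rx''_\sigma$ in each coordinate, whose $j$th coordinate is congruent to $\ell(\sigma_j+\frac12)$ modulo $\ell M$ for $j\leq d_1$.
With $\st(v,z)=(z-v)/\max\{1,\|z-v\|\}$, we set in the inner region
\begin{equation}
m(y,t)=\begin{cases}
0,&t_1\leq t<t_3,\\
\bigl(0,\ \st(y'',z_{\sigma(y')})\bigr),&t_3\leq t<t_4,\\
\bigl(\st(y',Rx'_{\sigma(y'')}),\ 0\bigr),&t_4\leq t<t_5,\\
u(y),&t\geq t_5.
\end{cases}
\label{eq:inner}
\end{equation}
The waiting period randomizes the seed.
One block then stores the seed while the other moves, so the drift needs no memory beyond the state.

\section{Theory}

We begin with the law and loss of the repaired drift, which give the general upper bound and the cases of free repair.
We then prove the lower bound and the guarantee against efficient tests.
Throughout, $C,c>0$ are absolute constants unless stated otherwise, and a quantity is \emph{negligible} if it is $d^{-\omega(1)}$.

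\subsection{The cost of correct sampling}

For the sampler of the base drift $b$, define a subprobability measure on $\Sph$ by
\[
\nu(E)=\Pp\bigl(\|\hY_{t_1}\|\geq\theta t_1,\ u(\hY_{t_1})\in E\bigr),
\]
and write $|\nu|$ for its mass.

\begin{proposition}[Law and loss of the repaired drift]
\label{prop:repair}
Let $b$ and $G$ have size at most $S$, and let $T\geq N^{202}$.
For suitable $\theta$ and $A$, the construction of Section~\ref{sec:construction} gives a drift $m$ of size $\poly(S,N,\log(T/\Delta))$ with
\begin{align}
\calL(m)&\leq\calL(b)+\log(1/a)+C/N,\label{eq:prop-loss}\\
\Dist_{C/N}\bigl(\hmu_m,\ a\nu+(1-a|\nu|)\gamma\bigr)&\leq C/N.\label{eq:prop-law}
\end{align}
If $a=1$, then $\calL(m)\leq\calL(b)+e^{-N}$.
\end{proposition}
\noindent\emph{Proof idea.}
The observation process stays in the outer region, where the projection can only reduce the error.
The cost of the radial offset telescopes to a difference of values of $\Phi$, and $\Phi\geq\log a$.
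Along the sampler, the radius follows the two-velocity mixture.
Paths of the slower type fall into the inner region, where \eqref{eq:inner} takes them to the ray through $x_\sigma$.
Appendix~\ref{app:repair} gives the details.

\begin{theorem}[Correct sampling at cost $\log(1/\varepsilon)$]
\label{thm:repair}
Let $\mu$ be any law on $\Sph$ and let $\varepsilon,\delta\in(0,1)$.
Let $b$ be a drift and $G$ a generator with law $\gamma$, both of size at most $S$.
If $T\geq(2d/(\varepsilon\delta))^C$, there is a drift $m$ of size $\poly(S,d,1/\varepsilon,1/\delta,\log(T/\Delta))$ such that
\[
\calL(m)\leq\calL(b)+\log(1/\varepsilon)+\delta,
\qquad
\Dist_\delta(\hmu_m,\gamma)\leq\varepsilon+\delta.
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:repair} with $a=\varepsilon$ and $N$ a sufficiently large power of two of order $d/(\varepsilon\delta)$.
The mixture in \eqref{eq:prop-law} is within $\varepsilon$ of $\gamma$ in total variation.
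\end{proof}

For samplable $\mu$ we take $\gamma$ close to $\mu$, and \eqref{eq:w1} gives $W_1(\hmu_m,\mu)\leq2\varepsilon+O(\delta)$.
Inverse-polynomial sampling error therefore costs $O(\log d)$, whatever the base drift and the step size.

\subsection{Targets that can be repaired for free}

With $a=1$ the construction redirects only the mass that the base sampler has already lost to the inner region.
This suffices if the remaining mass is small, or if it can be made proportional to $\mu$.
Symmetry provides the second property.

\begin{assumption}[Decodable orbit]
\label{as:orbit}
The law $\mu$ is uniform on a set $\calX\subset\Sph$ that is a single orbit of a group of signed permutation matrices.
Its points are at distance at least $\rho\in(0,1]$ from one another, with $1/\rho$ polynomial in $d$.
An efficient map $\dec:\R^d\to\calX$ satisfies $\dec(z)=x$ whenever $x\in\calX$ and $\|z-x\|\leq\rho/3$.
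\end{assumption}

\begin{corollary}[Near-optimal drifts that sample correctly]
\label{cor:free}
Let $\mu$ be samplable, let $b$ be efficient, and fix $D>0$.
Suppose that one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{as:orbit} is satisfied. In this case set $\zeta=0$.
\item The sampler of $b$ stalls: $\Pp(\|\hY_t\|\geq t/3)\leq\zeta$ for all grid times $t\geq t_*$, where $t_*$ is polynomial in $d$.
\end{enumerate}
If $T$ exceeds a polynomial determined by $D$ and by $\rho$ or $t_*$, there is an efficient drift $m$ with
\[
\calL(m)\leq\calL(b)+e^{-d},
\qquad
\Dist_{d^{-D}}(\hmu_m,\mu)\leq\zeta+d^{-D}.
\]
\end{corollary}
\noindent\emph{Proof idea.}
In case (ii), $|\nu|\leq\zeta$.
In case (i), averaging $b$ over random symmetries does not increase the loss and makes its sampler nearly invariant.
We then switch the drift off away from $\calX$, so that $\nu$ is nearly a multiple of $\mu$.
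Appendix~\ref{app:free} gives the details.

\begin{example}[Sparse low-rank matrices]
Let $d=n^2$ and $X=vv^\top$, where $v$ is uniform among vectors in $\{0,\pm k^{-1/2}\}^n$ with $k$ nonzero entries.
This is the target of \citet{montanarivu2025}.
Conjugation by signed permutations acts transitively on its support.
We may take $\rho=1/k$, and decode by rounding the entries and checking membership, with a fixed default output.
Corollary~\ref{cor:free}(i) thus applies for every $k$ and every efficient $b$, and answers their question affirmatively.
The same reasoning covers tensors $v^{\otimes q}$ with $v$ uniform on $\{\pm n^{-1/2}\}^n$, and the uniform law on a binary linear code embedded in $\{\pm d^{-1/2}\}^d$.
\end{example}

The loss comparison behind the corollary holds at each time separately, so it also applies to the time-integrated objective used by Montanari and Vu.
Case (ii) requires no symmetry.
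It includes drifts that switch off along their own sampler after a polynomial time, which is how their incorrect drifts are built.

\subsection{A matching lower bound}

For general targets the cost in Theorem~\ref{thm:repair} cannot be reduced.

\begin{theorem}[Optimality of the cost]
\label{thm:lower}
Suppose that one-way functions secure against polynomial-size circuits exist, and let $T\geq d^2$.
There are a samplable law $\mu$ on $\{\pm d^{-1/2}\}^d$ and an efficient drift $b$ such that every efficient drift $m$ satisfies $\calL(m)\geq\calL(b)-d^{-\omega(1)}$.
Moreover, for $\varepsilon\in[e^{-d},1]$,
\[
\Dist_{1/2}(\hmu_m,\mu)\leq\varepsilon
\quad\Longrightarrow\quad
\calL(m)\geq\calL(b)+\log(1/\varepsilon)-12\Delta-d^{-\omega(1)}.
\]
\end{theorem}
\noindent\emph{Proof idea.}
We take $\mu$ pseudorandom, so that every efficient drift has nearly the same loss under $\mu$ as under the uniform law.
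Under the uniform law, the excess loss is a relative entropy between path laws, up to discretization.
A sampler that is accurate for $\mu$ gives probability at most $\varepsilon$ to an event that is almost certain for uniform paths.
Appendix~\ref{app:lower} gives the details.

As $\Delta\to0$, Theorems~\ref{thm:repair} and~\ref{thm:lower} identify the worst-case cost of failure probability $\varepsilon\geq1/\poly(d)$ as $\log(1/\varepsilon)+o(1)$.
For the target of Theorem~\ref{thm:lower}, every efficient drift with loss $\calL(b)+o(1)$ then has $W_1$ error at least $1/2-o(1)$.
No Lipschitz condition is needed for this conclusion.

\subsection{Accuracy against efficient tests}

The error of the optimal drift in Theorem~\ref{thm:lower} is large but cannot be detected efficiently.
Our last result shows that this is the only way an optimal efficient drift can fail.
We compare the output with $Y_T/T=X+B_T/T$, which is within $\sqrt{d/T}$ of $X$ in mean.

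\begin{theorem}[A detectable error gives an improving offset]
\label{thm:test}
Let $\mu$ be any law on $\Sph$.
Let a drift $b$ and a test $F:\R^d\to[0,1]$ have size at most $S$, and suppose that
\[
\bigl|\E F(Y_T/T)-\E_{\hmu_b}F\bigr|\geq\varepsilon,
\qquad \Delta T\leq c\,\varepsilon^2.
\]
Then some drift $m$ of size $\poly(S,d,T/\Delta,1/\varepsilon)$ satisfies $\calL(m)\leq\calL(b)-\varepsilon^2/20$.
\end{theorem}
\noindent\emph{Proof idea.}
Let $V_t$ be the conditional expectation of $1+\varepsilon F$ under the base sampler.
Along the observation process, $\log V_t$ increases on average by at least $\varepsilon^2/2$.
We show that this increase is available as a reduction in loss through an offset proportional to $\nabla\log V_t$.
The offset is computed by simulating the frozen sampler.
Appendix~\ref{app:test} gives the details.

For example, a stalled sampler is detected by the norm of its output, so for small steps its loss can be lowered by a constant.
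Near-optimality for such drifts has to be understood relative to a given drift, as in the formal statements of \citet{montanarivu2025} and in Corollary~\ref{cor:free}.

\section{Conclusion}

Hardness of denoising does not prevent correct diffusion sampling with a competitive efficient drift.
Failure probability $\varepsilon$ costs an additional loss of $\log(1/\varepsilon)$ in the worst case, and essentially nothing for sparse low-rank matrices.

\paragraph{Limitations.}
Our results concern existence.
The repaired drift uses a generator as a subroutine, and we do not claim that training would find it.
Its horizon is a large polynomial, and the construction uses the normalization $\|X\|=1$.
Efficiency is measured by circuit size, although the thresholds, hash, and symmetries used in the repair can all be drawn at random in advance.
The lower bound is conditional on one-way functions.

\appendix

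\section{Conventions and preliminary bounds}
\label{app:prelim}

Appendices~\ref{app:repair} and~\ref{app:free} prove the repair results.
Appendix~\ref{app:lower} proves the lower bound, and Appendix~\ref{app:test} constructs the improving offset.
We write $Z$ for a standard Gaussian vector.

\paragraph{Elementary inequalities.}
For $y\neq0$,
\begin{equation}
\|u(y+v)-u(y)\|\leq\frac{2\|v\|}{\|y\|},
\qquad
0\leq\|y+v\|-\|y\|-\langle u(y),v\rangle\leq\frac{\|v\|^2}{2\|y\|}.
\label{eq:norm}
\end{equation}
The maximal inequality for Brownian motion, applied to each coordinate, gives
\begin{equation}
\Pp\Bigl(\sup_{v\leq w}\|B_v\|>r\Bigr)\leq2d\exp\{-r^2/(2dw)\}.
\label{eq:maximal}
\end{equation}

\paragraph{Finite precision.}
A circuit reads $t/\Delta$ and the coordinates of $y$, clipped and truncated toward zero to finitely many binary digits.
It outputs a dyadic vector.
A decoder outputs a label from which the coordinates of a point of $\calX$ can be computed efficiently to any precision.

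We describe the constructions in exact arithmetic.
On the good events of Appendices~\ref{app:repair} and~\ref{app:free}, every comparison, seed, and decoding that affects the drift is determined with margin at least $1/N$.
On those events the drift can therefore be computed to accuracy $2^{-k}$, with output in the unit ball, by $\poly(k,S,N,\log(T/\Delta))$ gates.
Couple the exact and rounded samplers step by step.
They separate with probability at most $(T/\Delta)2^{-k}$ plus the probability of leaving the good event.
The loss bounds change by at most $2T2^{-k}$.
Taking $k=CN+\lceil\log_2(T/\Delta)\rceil$ absorbs both errors.

\begin{lemma}[One Gaussian step]
\label{lem:step}
Let $U$ be a random vector with mean $\bar U$ and $\|U-\bar U\|\leq2$.
Let $P_U$ be the law of $\Delta U+\sqrt\Delta Z$, with $Z$ independent of $U$.
For every vector $v$,
\[
\KL\bigl(P_U\,\|\,\mathcal N(\Delta v,\Delta I)\bigr)=\frac\Delta2\|v-\bar U\|^2+e,
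\qquad 0\leq e\leq4\Delta^2\|\Cov U\|_F^2.
\]
\end{lemma}
\begin{proof}
Expanding the Gaussian log-density gives the identity with $e=\KL(P_U\|\mathcal N(\Delta\bar U,\Delta I))$.
This is at most the corresponding $\chi^2$ divergence, which equals
\[
\E\exp\{\Delta\langle U-\bar U,U'-\bar U\rangle\}-1
\]
for an independent copy $U'$.
The exponent has mean zero and absolute value at most $4$.
Now use $e^s\leq1+s+4s^2$ for $|s|\leq4$.
\end{proof}

\section{Proof of the repair proposition}
\label{app:repair}

We bound the loss, record two deterministic estimates, and then follow the sampler through its phases.
Throughout, $d\leq N$ and $N$ exceeds a large absolute constant.
Every $z\in K_{y,t}$ satisfies
\begin{equation}
\|z-u(y)\|^2\leq2-2\langle z,u(y)\rangle\leq4t^{-0.9}.
\label{eq:cap}
\end{equation}

\subsection{The loss}

The drifts $m$ and $b$ agree before $t_1$.
For $t\geq t_1$, the event $\|B_t\|>t^{0.55}$ has probability at most $2d\exp\{-t^{0.1}/(2d)\}$.
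Since $t_1^{0.1}=N^3$, these events contribute at most $e^{-N}/2$ to $\calL(m)$ in total.

Suppose $\|B_t\|\leq t^{0.55}$.
Then $Y_t$ is in the outer region, because $t_1^{-0.45}\leq1/3$ and $t_2^{-0.45}=N^{-36}\leq\eta/4$.
By \eqref{eq:norm}, $\|u(Y_t)-X\|\leq2t^{-0.45}$, so $X\in K_{Y_t,t}$.
Hence $z=\Pi_{Y_t,t}b(Y_t,t)$ satisfies $\|z-X\|\leq\|b(Y_t,t)-X\|$.
Also $\langle z,X-z\rangle\leq\|z\|(1-\|z\|)\leq2t^{-0.9}$.
Expanding \eqref{eq:outer}, with $\pi=\pi_t(\|Y_t\|-t)$, gives
\begin{equation}
\|m(Y_t,t)-X\|^2\leq\|b(Y_t,t)-X\|^2+\eta^2\pi^2+4\eta\pi t^{-0.9}.
\label{eq:pointwise}
\end{equation}
If $a=1$, then $\pi=0$, which proves the last assertion of Proposition~\ref{prop:repair}.

In general $\pi=0$ for $t\geq t_2$, so the last term of \eqref{eq:pointwise} contributes at most $C\eta t_2^{0.1}\leq C/N$.
The process $W_t=\langle X,B_t\rangle$ is a scalar Brownian motion.
On the event under consideration, \eqref{eq:norm} gives $|\,\|Y_t\|-t-W_t|\leq t_2^{0.1}=N^8$ for $t<t_2$.
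Since $\pi_t$ is $\eta$-Lipschitz, replacing $\|Y_t\|-t$ by $W_t$ in the middle term costs at most $\eta^3t_2N^8=N^{-5}$.

The increments of $\Lambda_t=\lambda_t(W_t)$ are independent Gaussians with mean $-\eta^2\Delta/2$ and variance $\eta^2\Delta$.
We have $\Phi''=\Phi'(1-\Phi')$ and $|\Phi'''|\leq1$.
Taylor's formula therefore gives
\[
\E\Phi(\Lambda_{t+\Delta})-\E\Phi(\Lambda_t)
=-\frac\Delta2\eta^2\,\E\pi_t(W_t)^2+O(\eta^3\Delta).
\]
Sum this identity and use $\log a\leq\Phi(\lambda)\leq|\lambda|$ to obtain
\[
\frac\Delta2\sum_{t_1\leq t<t_2}\eta^2\,\E\pi_t(W_t)^2
\leq\eta\sqrt{t_1}+\log(1/a)+C\eta^3t_2
\leq\log(1/a)+C/N.
\]
This proves \eqref{eq:prop-loss}.

\subsection{Radial motion and steering}

\begin{lemma}[Radial motion]
\label{lem:radial}
Let $\tau\leq\tau'$ be grid times, let $t_1/3\leq r\leq\tau$, and put $v_t=r+t-\tau$.
Suppose that $\|\hY_\tau\|\geq r$ and that $\|B_t-B_\tau\|\leq4v_t^{0.55}$ for $t\geq\tau$.
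Suppose also that the drift at each $t\in[\tau,\tau')$ equals $c_tz_t$, where $c_t\in[1-\eta,1]$ and $\|z_t-u(\hY_t)\|\leq2t^{-0.45}$.
Then
\[
\|\hY_{\tau'}\|\geq\|\hY_\tau\|+\Delta\sum_{\tau\leq t<\tau'}c_t-Cv_{\tau'}^{0.55},
\qquad
\|u(\hY_{\tau'})-u(\hY_\tau)\|\leq Cr^{-0.45}.
\]
\end{lemma}
\begin{proof}
Put $f_t=\hY_t-(B_t-B_\tau)$, so that $f_{t+\Delta}=f_t+\Delta c_tz_t$.
Suppose $\|f_t\|\geq v_t/2$, as holds at $t=\tau$.
By \eqref{eq:norm} and $v_t\leq t$, we have $\|z_t-u(f_t)\|\leq\beta_t:=18v_t^{-0.45}$.
Therefore
\[
\|f_{t+\Delta}\|\geq\|f_t\|+\Delta(c_t-\beta_t),
\qquad
\|u(f_{t+\Delta})-u(f_t)\|\leq4\Delta\beta_t/v_t.
\]
Since $c_t-\beta_t\geq1/2$, the lower bound on $\|f_t\|$ propagates.
Sum the two inequalities, and use \eqref{eq:norm} to restore the noise at time $\tau'$.
\end{proof}

\begin{lemma}[Steering]
\label{lem:steer}
Let $v_{k+1}=v_k+\Delta\st(v_k,z)+n_k$, where all partial sums of $(n_k)$ have norm at most $\xi$ and $\xi\geq1$.
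Then $\|v_k-z\|\leq6\xi$ whenever $k\Delta\geq4\|v_0-z\|$.
\end{lemma}
\begin{proof}
Put $e_k=v_k-z$ and $f_k=e_k-\sum_{j<k}n_j$.
If $\|f_k\|\geq4\xi$, then $f_{k+1}=f_k-\Delta u(e_k)$ and $\langle f_k,u(e_k)\rangle\geq\|f_k\|-2\xi\geq\|f_k\|/2$.
In this case
\[
\|f_{k+1}\|^2\leq\|f_k\|^2-\Delta\|f_k\|+\Delta^2\leq(\|f_k\|-\Delta/4)^2.
\]
Otherwise $\|f_{k+1}\|\leq5\xi$.
Thus $\|f_k\|\leq\max\{5\xi,\|f_0\|-k\Delta/4\}$, and the claim follows from $\|e_k-f_k\|\leq\xi$.
\end{proof}

\subsection{The law of the output}

\emph{Choice of the hash.}
Partition $\Sph$ into at most $(3N)^d\leq N^{2d}$ cells of diameter at most $2/N$.
Since $d\leq3d_1$, there are $M^{d_1}\geq N^{2d+2}$ seeds.
A uniformly random affine map has uniform, pairwise independent values \citep{carter1979}.
The fraction of seeds with $x_\sigma$ in a cell $E$ therefore has mean $\gamma(E)$ and variance at most $\gamma(E)M^{-d_1}$.
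By Cauchy--Schwarz, the expected sum of the absolute deviations over all cells is at most $1/N$.
We may thus fix $A$ so that, for uniform $\sigma$,
\begin{equation}
\Dist_{2/N}\bigl(\operatorname{Law}(x_\sigma),\gamma\bigr)\leq1/N.
\label{eq:hash}
\end{equation}

\emph{The good event.}
Consider the conditions
\begin{gather}
\|B_{\tau+v}-B_\tau\|\leq\max\{v,t_1\}^{0.55}\quad\text{for all }v\geq0\text{ and }\tau\in\{0,t_3,t_5\},\label{eq:good1}\\
\sum_{t_1\leq t<t_2}\frac{\Delta^2+\|B_{t+\Delta}-B_t\|^2}{t}\leq N^3,\label{eq:good2}\\
\bigl|\,\|\hY_{t_1}\|/t_1-\theta\bigr|>1/N.\label{eq:good3}
\end{gather}
The first fails with probability at most $e^{-N}$, by \eqref{eq:maximal} on dyadic intervals.
The sum in the second has mean at most $CN\log N$, so Markov's inequality applies.
The law of $\hY_{t_1}$ does not depend on $\theta$.
Averaging over $\theta\in[1/3,2/3]$, we may fix $\theta$ so that the third fails with probability at most $6/N$.
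All three conditions hold with probability at least $1-C/N$, and the pathwise statements below refer to this event.
In particular, $\|\hY_t\|\leq t+t^{0.55}$ for $t\geq t_1$.

\emph{Paths that start inside.}
Suppose $\|\hY_{t_1}\|<(\theta-1/N)t_1$.
By induction, the drift vanishes on $[t_1,t_3)$ and
\[
\|\hY_t\|\leq(\theta-1/N)t+2t^{0.55}\leq\{\theta-1/(2N)\}t.
\]
We call these paths \emph{released}.

\emph{Paths that start outside.}
Condition on the past at time $t_1$, with $(\theta+1/N)t_1<\|\hY_{t_1}\|\leq2t_1$.
By \eqref{eq:cap}, Lemma~\ref{lem:radial} applies with $\tau=t_1$ and $r=t_1/3$ as long as the path is in the outer region.
It gives
\[
\|\hY_t\|\geq(\theta+1/N)t_1+(1-\eta)(t-t_1)-Ct^{0.55}\geq\{\theta+1/(2N)\}t.
\]
By induction, the path is in the outer region throughout $[t_1,t_2)$.

Put $s_t=\|\hY_t\|-t$ and $w_t=\langle u(\hY_t),B_{t+\Delta}-B_t\rangle$.
Given the past, $w_t$ has law $\mathcal N(0,\Delta)$.
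By \eqref{eq:outer} and \eqref{eq:norm},
\[
s_{t+\Delta}=s_t-\Delta\eta\pi_t(s_t)+w_t+e_t,
\qquad
|e_t|\leq2\Delta t^{-0.9}+\frac{3(\Delta^2+\|B_{t+\Delta}-B_t\|^2)}t.
\]
By \eqref{eq:good2}, $\sum_{t_1\leq t<t_2}|e_t|\leq N^9$.
On the whole probability space, define $\tilde s_{t_1}=s_{t_1}$ and
\[
\tilde s_{t+\Delta}=\tilde s_t-\Delta\eta\,\pi_t\bigl(\tilde s_t+[s_t-\tilde s_t]\bigr)+w_t,
\]
where $[\cdot]$ clips to $[-N^9,N^9]$.
On the good event, induction shows that the clipping is inactive and that $|s_t-\tilde s_t|\leq N^9$ for $t\leq t_2$.

We compare $\tilde s$ with two scalar processes started from $s_{t_1}$.
The first is the Euler chain $s^{\rm E}$ with drift $-\eta\pi_t$.
The drift of $\tilde s$ differs from $-\eta\pi_t(\tilde s_t)$ by at most $\eta^2N^9$.
The chain rule and convexity of relative entropy give, for the path laws up to $t_2$,
\[
\KL(\tilde s\,\|\,s^{\rm E})\leq t_2\eta^4N^{18}=N^{-26}.
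\]
The second is $s^\circ_t=s_{t_1}-\eta I(t-t_1)+W'_{t-t_1}$, where $I$ is Bernoulli with mean $\pi_{t_1}(s_{t_1})$ and $W'$ is an independent Brownian motion.
By Bayes' formula, the conditional probability of $I=1$ given $s^\circ$ up to time $t$ is $\pi_t(s_t^\circ)$.
Lemma~\ref{lem:step} and the chain rule give $\KL(s^\circ\|s^{\rm E})\leq t_2\eta^4$.
By Pinsker's inequality, the laws of $\tilde s$ and $s^\circ$ are within $1/N$ in total variation.

Since $|s_{t_1}|\leq t_1$, we have $|\Pp(I=0)-a|\leq\eta t_1=1/N$.
Moreover, $\eta t_2=N^{49}$ exceeds $t_1+\sqrt{t_2}$ by a factor of order $N^9$.
Consequently,
\[
\Pp(\tilde s_{t_2}\geq-\eta t_2/8)=a+O(1/N),
\qquad
\Pp(\tilde s_{t_2}\leq-7\eta t_2/8)=1-a+O(1/N),
\]
uniformly in the conditioning.
We call the path \emph{retained} in the first case and \emph{released} in the second.
Its type is determined at time $t_2$.

\emph{Retained paths.}
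Here $s_{t_2}\geq-\eta t_2/4$.
Lemma~\ref{lem:radial} with $\tau=t_2$ and $r=t_2/3$ gives inductively
\[
\|\hY_t\|\geq t-\eta t_2/4-Ct^{0.55}\geq(1-3\eta/8)t,\qquad t\geq t_2.
\]
The path therefore never leaves the outer region.
The direction bound in the lemma yields $\|\hY_T/T-u(\hY_{t_1})\|\leq C/N$.

\emph{The seed of a released path.}
If a path that started outside is released, then $s_{t_2}\leq-3\eta t_2/4$.
By induction, its drift vanishes on $[t_2,t_3)$ and
\[
\|\hY_t\|\leq(1-3\eta/4)t+2t^{0.55}\leq(1-5\eta/8)t.
\]
Thus every released path has $\hY_{t_3}=\widetilde Y:=\hY_{t_2}+B_{t_3}-B_{t_2}$ and $\|\hY_{t_3}\|\leq3R$.

Given the past at time $t_2$, the coordinates of $\widetilde Y$ are independent Gaussians with standard deviation at least $N^{100}/2$.
A variable with density $f$, reduced modulo $P$, is within $P\|f'\|_1$ of uniform in total variation.
Since $\ell M=N^{72}$, the vector $\widetilde Y'$ modulo $\ell M$ is conditionally within $1/N$ of uniform.
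Put $\xi=N^{62}$, so that $4d\xi/\ell\leq4/N$.
Outside a further event of probability $C/N$, two properties therefore hold.
First, $\sigma(\widetilde Y')$ agrees with a uniform seed $\sigma$ that is independent of the past at time $t_2$.
Second, every coordinate of $\widetilde Y'$ is at distance at least $2\xi$ from $\ell\mathbb Z$.

\emph{Steering a released path.}
By \eqref{eq:good1}, every Brownian increment within $[t_3,t_5]$ has norm at most $\xi$.
On this interval $\|\hY_t\|\leq3R+2N^{111}+\xi<t/3$, so \eqref{eq:inner} applies.

On $[t_3,t_4)$ the first block moves only through the noise, and it continues to encode $\sigma$.
The second block starts within $6R$ of $z_\sigma$, and $24R\leq N^{111}$.
Lemma~\ref{lem:steer} gives $\|\hY''_{t_4}-z_\sigma\|\leq6\xi$.
On $[t_4,t_5]$ the second block stays within $7\xi<\ell/4$ of $z_\sigma$, so it also encodes $\sigma$.
A second application of the lemma gives $\|\hY'_{t_5}-Rx'_\sigma\|\leq6\xi$.
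Hence
\[
\|\hY_{t_5}-Rx_\sigma\|\leq13\xi+\sqrt d\,\ell M\leq N^{73}.
\]
After $t_5$, the drift satisfies the hypothesis of Lemma~\ref{lem:radial} with $c_t=1$ in both regions.
Apply the lemma with $\tau=t_5$ and $r=R/2$.
Since $T\geq N^{202}$, it gives $\|\hY_T/T-x_\sigma\|\leq C/N$.

\emph{Conclusion.}
On retained paths, the subprobability law of $u(\hY_{t_1})$ is within $C/N$ of $a\nu$ in total variation.
Released paths carry the remaining mass up to $C/N$, and their outputs are controlled by \eqref{eq:hash}.
This proves \eqref{eq:prop-law}.
One evaluation of $m$ uses at most one call to each of $b$ and $G$, together with elementary arithmetic.
The size bound follows from Appendix~\ref{app:prelim}.\qed

\section{Proof of free repair}
\label{app:free}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Choose a sufficiently large power of two $N$, polynomial in $d$, and a generator with $\Dist_{1/N}(\gamma,\mu)\leq1/N$.
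In case (ii), take $N\geq t_*$.
Then $|\nu|\leq\zeta$, and Proposition~\ref{prop:repair} with $a=1$ proves the claim.
In case (i), take $N\geq100/\rho^2$ and put $t_0=N^{10}$.
We first replace $b$ by a drift $b'$.

\emph{Symmetrization before $t_0$.}
For a group element $O$, put $b^O(y,t)=O^\top b(Oy,t)$.
Since $(OX,OY_t)$ has the law of $(X,Y_t)$, the drifts $b^O$ and $b$ have the same loss at each time.
For $t<t_0$, let $b'$ be the average of $b^{O_1},\ldots,b^{O_J}$, where $J=N^{12}$.
By convexity, its loss at each such time is at most that of $b$.

Let $\bar b$ be the average of $b^O$ over the whole group.
It is equivariant, so its sampler has an invariant law.
Up to time $t_0$, the relative entropy of this sampler with respect to that of $b'$ is
\[
\frac\Delta2\sum_{t<t_0}\E\|\bar b-b'\|^2,
\]
with the expectation taken along the sampler of $\bar b$.
For independent uniform $O_j$, this has mean at most $t_0/(2J)$.
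We may therefore fix the $O_j$ so that the two laws at time $t_0$ are within $1/N$ in total variation.

\emph{Decoding after $t_0$.}
Put $H(y)=\max_{x\in\calX}\langle y,x\rangle$.
The interval $[1-\rho^2/50,\,1-\rho^2/100]$ has length at least $1/N$.
By averaging, it contains a number $\theta'$ such that the sampler of $b'$ satisfies
\[
\Pp\bigl(|H(\hY_{t_0})/t_0-\theta'|\leq N^{-2}\bigr)\leq2/N.
\]
For $t\geq t_0$, let $x=\dec(y/t)$.
Set $b'(y,t)=x$ if $\langle y,x\rangle\geq\theta't$, and $b'(y,t)=0$ otherwise.
If $\|B_t\|\leq t/N^3$, then $b'(Y_t,t)=X$.
Hence \eqref{eq:maximal} gives $\calL(b')\leq\calL(b)+e^{-N}$.

\emph{The sampler of $b'$.}
With probability at least $1-e^{-N}$, we have $\|B_t\|\leq t/N^3$ for all $t\geq t_0$.
On this event $z=\hY_t/t$ has norm at most $1+N^{-3}$.
Any $x\in\calX$ with $\langle z,x\rangle\geq\theta'$ then satisfies
\[
\|z-x\|^2\leq3N^{-3}+\rho^2/25\leq\rho^2/16.
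\]
Such an $x$ is unique and equals $\dec(z)$.

If $H(\hY_{t_0})<(\theta'-N^{-2})t_0$, induction gives $H(\hY_t)\leq(\theta'-N^{-2}+2N^{-3})t$ and zero drift for $t\geq t_0$.
In this case $\|\hY_{t_1}\|<t_1/3$.
If instead $\langle\hY_{t_0},x\rangle>(\theta'+N^{-2})t_0$, induction gives $\langle\hY_t,x\rangle\geq(\theta'+N^{-2}-2N^{-3})t$ and drift $x$.
In this case $\|\hY_{t_1}/t_1-x\|\leq C/N$.

The sets
\[
\{y:\langle y,x\rangle>(\theta'+N^{-2})t_0,\ \|y\|\leq(1+N^{-3})t_0\},\qquad x\in\calX,
\]
are disjoint, and they have equal probability under any invariant law.
The measure $\nu$ of $b'$ therefore satisfies $\Dist_{C/N}(\nu+(1-|\nu|)\gamma,\mu)\leq C/N$ for every $\theta\in[1/3,2/3]$.
Proposition~\ref{prop:repair}, applied to $b'$ with $a=1$, completes the proof.
\end{proof}

\section{Proof of the lower bound}
\label{app:lower}

We use the theorem of \citet{hill1999} in the following form.
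Under the stated assumption, there is a polynomial-time map $G_d:\{0,1\}^{\lceil\sqrt d\rceil}\to\{\pm1\}^d$ whose output on a uniform seed cannot be distinguished from uniform, with nonnegligible advantage, by polynomial-size circuits.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mu$ be the law of $d^{-1/2}G_d$ on a uniform seed.
Let $\mu_0$ be uniform on $\{\pm d^{-1/2}\}^d$, and write $\calL_0$ for the loss under $\mu_0$.
The posterior mean under $\mu_0$ is
\[
b_j(y,t)=d^{-1/2}\tanh(y_j/\sqrt d).
\]
Rounding it to polynomially many digits gives an efficient drift and changes both losses negligibly.

\emph{Comparison of the losses.}
Fix an efficient drift $m$.
On input $x$, choose a uniform grid time $t$, form $y=tx+\sqrt tZ$, and accept with probability $\|m(y,t)-x\|^2/4$.
A polynomial-size randomized circuit implements this test up to exponentially small error.
The acceptance probabilities under $\mu$ and $\mu_0$ are $\calL(m)/(2T)$ and $\calL_0(m)/(2T)$.
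Their difference is negligible, and the same holds for $b$.
Thus
\begin{equation}
\calL(m)-\calL(b)\geq\calL_0(m)-\calL_0(b)-d^{-\omega(1)}.
\label{eq:prg}
\end{equation}
Since $b$ minimizes $\calL_0$, this proves the first assertion.

\emph{Relative entropy.}
Let $P$ be the law of the observation process on the grid under $\mu_0$, and let $Q$ be the path law of the sampler of $m$.
The posterior of $X$ given the observations up to time $t$ depends only on $Y_t$.
Lemma~\ref{lem:step} and the chain rule give
\[
\KL(P\|Q)\leq\calL_0(m)-\calL_0(b)+4\Delta^2\sum_t\E\|\Cov(X\mid Y_t)\|_F^2.
\]
The covariance is diagonal, with entries $d^{-1}\sech^2(Y_{t,j}/\sqrt d)$.
The density of $Y_{t,j}$ relative to $\mathcal N(0,t)$ is $e^{-t/(2d)}\cosh(y/\sqrt d)$, so $\E\sech(Y_{t,j}/\sqrt d)=e^{-t/(2d)}$.
Since $\sech^4\leq\sech$, the last term is at most $4\Delta(2d+\Delta)/d\leq12\Delta$.

\emph{A separating event.}
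Let $E$ be the event that the endpoint divided by $T$ is within $1/2$ of the support of $\mu$.
Under $P$, this requires either $\|B_T\|>T/4$, or $\langle X,x\rangle\geq1/2$ for some support point $x$.
By \eqref{eq:maximal} and Hoeffding's inequality,
\[
p:=P(E)\leq2de^{-T/(32d)}+2^{\lceil\sqrt d\rceil}e^{-d/8}=e^{-\Omega(d)}.
\]
If $\Dist_{1/2}(\hmu_m,\mu)\leq\varepsilon$, then $Q(E^c)\leq\varepsilon$.
With $h$ the binary entropy, data processing gives
\[
\KL(P\|Q)\geq(1-p)\log(1/\varepsilon)-h(p)\geq\log(1/\varepsilon)-d^{-\omega(1)}.
\]
Combining this with \eqref{eq:prg} proves the second assertion.
\end{proof}

\section{Construction of the improving offset}
\label{app:test}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Replacing $F$ by $1-F$ if necessary, assume that $\E F(Y_T/T)\geq\E_{\hmu_b}F+\varepsilon$.
For the sampler of $b$ started from $y$ at time $t$, define
\[
V_t(y)=\E[1+\varepsilon F(\hY_T/T)\mid\hY_t=y]\in[1,2].
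\]
The inequalities $s-s^2/2\leq\log(1+s)\leq s$ for $s\geq0$ give
\begin{equation}
\E\log V_T(Y_T)-\log V_0(0)\geq\varepsilon^2/2.
\label{eq:gain}
\end{equation}

\emph{One step.}
Condition on $X$ and $Y_t=y$, and abbreviate $b=b(y,t)$.
Put
\[
\psi(z)=\frac{V_{t+\Delta}(y+\Delta b+\sqrt\Delta z)}{V_t(y)}-1,
\qquad
g(y,t)=\Delta^{-1/2}\,\E[Z\psi(Z)].
\]
Then $-1/2\leq\psi\leq1$ and $\E\psi(Z)=0$.
Bessel's inequality gives $\Delta\|g\|^2\leq\E\psi(Z)^2$.

Let $v=\sqrt\Delta(X-b)$, so that $\|v\|^2\leq4\Delta$ and $Y_{t+\Delta}=y+\Delta b+\sqrt\Delta(Z+v)$.
Put $\Gamma=\exp(\langle v,Z\rangle-\|v\|^2/2)$, and write $\psi=\psi(Z)$.
A Gaussian change of measure and the bound $\log(1+s)\leq s-s^2/4$ on $(-1,1]$ give
\[
\E\log V_{t+\Delta}(Y_{t+\Delta})-\log V_t(y)
=\E[\Gamma\log(1+\psi)]
\leq\E[\Gamma\psi]-\tfrac14\E[\Gamma\psi^2].
\]
The remainder $\Gamma-1-\langle v,Z\rangle$ has second moment $e^{\|v\|^2}-1-\|v\|^2\leq C\Delta^2$.
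By Young's inequality,
\[
\E[\Gamma\psi]\leq\Delta\langle X-b,g\rangle+\tfrac1{16}\E\psi^2+C\Delta^2.
\]
Markov's inequality for $(\log\Gamma)^4$ gives $\Pp(\Gamma<1/2)\leq C\Delta^2$, so $\E[\Gamma\psi^2]\geq\frac12\E\psi^2-C\Delta^2$.
Together these bounds yield
\[
\E\log V_{t+\Delta}(Y_{t+\Delta})-\log V_t(y)
\leq\Delta\Bigl\{\langle X-b,g\rangle-\tfrac1{16}\|g\|^2\Bigr\}+C\Delta^2.
\]

\emph{Summation.}
Average over $(X,Y_t)$, sum over the grid, and use \eqref{eq:gain}.
Extending \eqref{eq:loss} to fields with values outside the unit ball, we obtain
\[
\calL(b)-\calL(b+g/8)
=\frac\Delta8\sum_t\E\Bigl[\langle X-b,g\rangle-\tfrac1{16}\|g\|^2\Bigr]
\geq\frac{\varepsilon^2}{16}-C\Delta T.
\]
Choose $c$ so that the last term is at most $\varepsilon^2/240$.

\emph{Computation.}
Run $J$ independent continuations of the base sampler from $(y,t)$.
Let $\sqrt\Delta Z_j$ be the first noise increment of run $j$, and let $\omega_j\in[1,2]$ be its terminal value of $1+\varepsilon F$.
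Since $g=\E[Z_1\omega_1]/(\sqrt\Delta\,\E\omega_1)$, the estimator
\[
\widehat g=\frac{\sum_jZ_j\omega_j}{\sqrt\Delta\sum_j\omega_j}
\qquad\text{satisfies}\qquad
\E\|\widehat g-g\|^2\leq\frac{Cd}{\Delta J}.
\]
Also $\|g\|\leq\Delta^{-1/2}$.
For $J=\poly(d,T/\Delta,1/\varepsilon)$, replacing $g$ by $\widehat g$ therefore raises the expected loss by at most $\varepsilon^2/240$.
Let $m$ be the projection of $b+\widehat g/8$ onto the unit ball.
This does not increase the loss, because $\|X\|=1$.

The circuits $b$ and $F$ are constant on dyadic cells of side $2^{-S}$.
Every simulated state at a positive time has a Gaussian component of variance at least $\Delta$.
Carrying out the simulation with polynomially many digits thus changes one of the visited cells with exponentially small probability, and costs at most a further $\varepsilon^2/240$.
Finally, fix the random bits at a value for which the loss is no larger than its mean.
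The resulting drift has the stated size, and
\[
\calL(b)-\calL(m)\geq\frac{\varepsilon^2}{16}-\frac{3\varepsilon^2}{240}=\frac{\varepsilon^2}{20}.\qedhere
\]
\end{proof}

\end{document}
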